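\documentclass[11pt]{article}
\usepackage{fullpage,mathptmx,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ty}{\widetilde y}
\newcommand{\ov}{\mathrm{ov}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\SBM}{SBM}

\title{Bethe Hessian Recovery beyond the Non-Backtracking Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, in the stochastic block model, the outlier eigenvectors of the Bethe Hessian $H(\pm\sqrt d)$ are strictly better correlated with the planted communities than those of the non-backtracking operator. This holds for every common expected degree $d>1$ and every planted eigenvalue $\mu$ above the Kesten--Stigum threshold. The squared overlap exceeds the non-backtracking value $1-d/\mu^2$. We determine the excess up to a factor $O(d/(d-1))$ and the outlier eigenvalue up to a factor $d/(d-1)$. For two symmetric communities, we also show that the signs of one eigenvector achieve weak recovery throughout the Kesten--Stigum regime, and that their overlap is asymptotically the best possible as the threshold is approached.

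The proof writes the overlap in terms of the Green's function of a path with a random potential, and bounds it using total positivity and the Harris inequality.
\end{abstract}

\section{Introduction}

In the stochastic block model, each vertex carries a hidden label, and two vertices are joined with a probability determined by their labels \cite{HLL}. At bounded expected degree $d$, one can only hope for an estimate that is positively correlated with the labels, a goal known as \emph{weak recovery}. The Kesten--Stigum threshold was predicted to govern efficient weak recovery \cite{DKMZ}, and for two symmetric communities it is the exact boundary of what is possible \cite{MNS15,Mas,MNS18}.

Two of the best known spectral methods reach this threshold. The first uses the non-backtracking operator \cite{KMM,BLM}, and its performance is known exactly: for a planted eigenvalue $\mu$ with $\mu^2>d$, the squared overlap between the spectral and planted vectors tends to $1-d/\mu^2$ \cite{SZ22}. The second, proposed by Saade, Krzakala and Zdeborov\'a \cite{SKZ}, uses the Bethe Hessian
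\[
H(t,G):=(t^2-1)I+D-tA
\]
at $t=\pm\sqrt d$, where $A$ and $D$ are the adjacency and degree matrices of $G$. For two communities, their algorithm takes the signs of one eigenvector. In their experiments it was consistently more accurate than the non-backtracking method and nearly as accurate as belief propagation.

The rigorous theory is recent. Stephan and Zhu \cite{SZ25} counted the negative outliers of $H(\pm\sqrt d,G)$ for $d\ge2$. For large $d$ and away from the threshold, they located them up to $O(\sqrt d)$ and placed their eigenvectors within $O(d^{-1/2})$ of the non-backtracking ones. Dong and McKenzie extended the count to all $d>1$ \cite{DM1}. They then proved that the outliers converge, that the eigenvectors have a positive limiting overlap, and that a randomized rounding with model-dependent constants gives weak recovery \cite{DM2}. That paper is our starting point. Its limits are defined implicitly through recursions on a random tree, and it does not estimate them. Variants of the Bethe Hessian have also been used for robust recovery \cite{MRW,HHMRS}, and signal-dependent choices of $t$ were proposed in \cite{DCT}.

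These results do not say whether the standard Bethe Hessian is better or worse than the non-backtracking operator, or whether its sign rounding works down to the threshold. We address both questions. The precise statements are Theorems~\ref{thm:main} and~\ref{thm:sign}.

\begin{thm}[Informal]
For every $d>1$ and every planted eigenvalue with $\mu^2>d$, the squared overlap of the corresponding Bethe Hessian eigenspace is strictly greater than $1-d/\mu^2$. For two symmetric communities, sign rounding achieves weak recovery, and the ratio of its overlap to the optimal one tends to $1$ at the Kesten--Stigum threshold.
\end{thm}

To see the difficulty, recall that on the limiting tree an entry of either eigenvector is a weighted sum of distant labels. Its second moment is a sum over pairs of paths from the root, which share $\ell$ steps and then separate. For the non-backtracking operator each step has weight $1/\mu$, and the sum is $\sum_\ell(d/\mu^2)^\ell$. For the Bethe Hessian the weights are random Green's functions with the same mean decay. This has two opposite effects. Each path lowers the weight of the other at the vertex where they separate, which helps. The randomness raises the second moment all along the shared segment, which hurts, and near the threshold this segment is very long.

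We therefore treat all lengths $\ell$ together. The branches hanging from a path act on it as a random potential $S_0,S_1,\dots$. A total positivity argument lets us replace the branch carrying the second path by a size-biased term of $S_\ell$. After this replacement, the second moment is bounded by the expectation of a product of two factors: the Green's function $g_L$ across a long path, and a sum of the form
\[
\sum_{\ell\le L}(d/|\mu|)^{\ell}S_\ell\,g_\ell .
\]
The first factor decreases with the potential. The terms of the second are not monotone, but a resolvent identity shows that their sum increases with the potential when $\mu^2>d$. The Harris inequality then reduces the second moment to first moments, which we can compute.

\section{Main Results}

\subsection{The Stochastic Block Model}

Fix a positive probability vector $\pi$ on $[r]$ and a symmetric nonnegative $r\times r$ matrix $P$. Let $\sigma:[n]\to[r]$ take each value $a$ exactly $\pi_an$ times. In $G_n\sim\SBM_n(P,\pi)$, the edges $uv$ are present independently with probabilities $P_{\sigma(u)\sigma(v)}/n$. Put $Q_{ab}:=P_{ab}\pi_b$. As in \cite{DM2}, we assume that all rows of $Q$ have the same sum $d>1$.

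\subsection{Informative eigenvalues}

Let $Q\varphi_i=\mu_i\varphi_i$, with the $\varphi_i$ real and orthonormal in $L^2(\pi)$, and let $X_i(u):=\varphi_i(\sigma(u))$. All $|\mu_i|$ are at most $d$.

\begin{dfn}
An eigenvalue $\mu$ of $Q$ is \emph{informative} when $|\mu|>\sqrt d$. List the informative eigenvalues with the same sign as $\mu$ by decreasing modulus, with multiplicity, and list the eigenvalues of $H(\sgn(\mu)\sqrt d,G_n)$ increasingly. The \emph{$\mu$-outliers} are the entries of the second list in the positions that $\mu$ occupies in the first. We write $E_{\mu,n}$ for the span of their eigenvectors.
\end{dfn}

Our benchmark is the graph case of \cite[Theorems 1 and 2]{SZ22}. If $\mu_i$ is simple and informative, the non-backtracking operator has an eigenvalue $z=\mu_i+o_{\PP}(1)$. The vertex part $v^{\rm NB}\in\ker H(z,G_n)$ of its eigenvector, scaled to unit length, satisfies
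\begin{equation}\label{eq:NB}
\frac1n|\langle v^{\rm NB},X_i\rangle|^2\xrightarrow{\PP}1-\frac d{\mu_i^2}.
\end{equation}

\subsection{Our result}

\begin{thm}[Outlier locations and overlaps]\label{thm:main}
Let $\mu$ be informative and set $\theta:=\sqrt d/|\mu|$. There are numbers $\delta,q>0$, depending only on $d$ and $|\mu|$, such that the $\mu$-outliers converge in probability to $-\delta$, and
\[
\|\operatorname{Proj}_{E_{\mu,n}}x\|_2\xrightarrow{\PP}q
\]
uniformly over unit vectors $x\in\operatorname{span}\{X_i:\mu_i=\mu\}$. They satisfy
\begin{equation}\label{eq:main-delta}
(d-1)\frac{(1-\theta)^2}{\theta}\le\delta\le d\,\frac{(1-\theta)^2}{\theta}
\end{equation}
and
\begin{equation}\label{eq:main-q}
1+\frac{3\theta(1-\theta)}{4d}\le\frac{q^2}{1-d/\mu^2}\le1+\frac{4\theta(1-\theta)}{d-1}.
\end{equation}
In particular, $q^2$ is strictly larger than the non-backtracking value \eqref{eq:NB}.
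\end{thm}

The existence of the limits comes from \cite{DM2}. The new content is \eqref{eq:main-delta}, \eqref{eq:main-q}, and the formula for $q$ in Proposition~\ref{prop:formula}. For $d\ge2$, \eqref{eq:main-q} determines the gain over the non-backtracking operator within a factor of $11$. It also shows that the unspecified constant $c_\mu$ in \cite[Theorem 2.2]{DM2} may be taken to be $\sqrt{1-d/\mu^2}$.

We next consider the symmetric two-community model
\[
\pi=(1/2,1/2),\qquad P=d\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix},\qquad|\lambda|<1.
\]
Its nonconstant planted vector $X\in\{\pm1\}^n$ has eigenvalue $d\lambda$, and we take $X$ uniform among balanced vectors. For $\widehat X\in\{\pm1\}^n$, let $\ov(X,\widehat X):=|\langle X,\widehat X\rangle|/(2n)$. This is the fraction of correct labels, up to a global flip, minus $1/2$. Define
\[
\omega^*:=\limsup_{n\to\infty}\ \max_{\widehat X}\ \E\,\ov(X,\widehat X(G_n)),
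\]
where the maximum is over all estimators, with no restriction on running time.

\begin{thm}[Recovery by signs]\label{thm:sign}
Suppose $\varepsilon:=d\lambda^2-1>0$. Let $v_n$ span $E_{d\lambda,n}$, and set $\widehat X_n(u)=1$ if $v_n(u)\ge0$ and $\widehat X_n(u)=-1$ otherwise. Then $\ov(X,\widehat X_n)$ converges in probability to a constant
\[
\omega>\max\Big\{0,\ \frac12-\frac1{d\lambda^2}\Big\}.
\]
Moreover, there are $c,C,\varepsilon_0>0$, depending only on $d$, such that for $\varepsilon\le\varepsilon_0$,
\[
\omega\ge c\sqrt\varepsilon\qquad\text{and}\qquad0\le\omega^*-\omega\le C\varepsilon .
\]
Thus $\omega/\omega^*\to1$ as $\varepsilon\downarrow0$, for every fixed $d>1$.
\end{thm}

\begin{remark}
This rounding is deterministic and needs only $d$ and the sign of $\lambda$. Near the threshold its overlap is at least of order $\sqrt\varepsilon$, whereas the guarantee in \cite[Theorem 2.3]{DM2} is $O(q^2)=O(\varepsilon)$. Our strict comparison with the non-backtracking operator concerns eigenvector correlation. We do not prove the corresponding comparison for the fraction of correct labels, which is the quantity plotted in \cite{SKZ}.
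\end{remark}

Section~\ref{sec:weights} states the construction that we take from \cite{DM2}. Section~\ref{sec:transfer} compares two biased laws of the Green's function weights. We use this comparison to prove \eqref{eq:main-delta} in Section~\ref{sec:location} and \eqref{eq:main-q} in Section~\ref{sec:overlap}, where the central step is Proposition~\ref{prop:key}. Section~\ref{sec:recovery} proves Theorem~\ref{thm:sign}.

\section{Green's function weights}\label{sec:weights}

From now on we write the informative eigenvalue as $s\mu$, with $s=\pm1$ and $\mu\in(\sqrt d,d]$, and put
\[
t:=\sqrt d,\qquad\rho:=\mu/d,\qquad\theta=t/\mu,\qquad\eta:=1-\theta .
\]
We will often use $t\mu=d/\theta$, $\rho\mu=\theta^{-2}$ and $t\ge1/\theta$.

Let $T$ be a Galton--Watson tree with Poisson$(d)$ offspring. Its root $o$ has $K$ children, with subtrees $T_1,\dots,T_K$. A vertex $u$ has depth $|u|$ and subtree $T_u$. Given $T$, the labels $\sigma(u)$ form a tree-indexed Markov chain with transition matrix $Q/d$, started from its stationary law $\pi$. For the functions $\Gamma,h,b,y,m$ of the labeled tree introduced below, a subscript $j$ denotes the value on $T_j$.

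\begin{prop}[Dong--McKenzie]\label{prop:DM}
There are $\delta>0$ and functions $\Gamma,h$ of the unlabeled tree, depending only on $(d,\mu)$, with the following properties.
\begin{enumerate}
\item We have $0<\Gamma\le t/(d+\delta)$, $0\le h\in L^2$, $\E h=1$, and almost surely
\[
\Gamma=\frac t{d+K+\delta-t\sum_j\Gamma_j},\qquad h=\rho\,\Gamma\sum_jh_j .
\]
\item If $\mu_i=s\mu$, the sums
\begin{equation}\label{eq:boundary}
s^L\sum_{|x|=L}X_i(x)\prod_{u\text{ strict ancestor of }x}\Gamma(T_u)
\end{equation}
converge in $L^2$ to a positive constant times a variable $b$ that satisfies
\[
b=\Gamma B,\quad\text{where }B:=s\sum_jb_j,\qquad\text{and}\qquad\E[b\mid T,\sigma(o)]=hX_i(o).
\]
We set $V_i:=tB/(d-1+K+\delta-t\sum_j\Gamma_j)$.
\item The $s\mu$-outliers converge in probability to $-\delta$. The space $E_{s\mu,n}$ has an orthonormal basis $(v_{i,n})_{i:\mu_i=s\mu}$ such that, whenever $\mu_i=\mu_k=s\mu$,
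\[
\frac{\langle v_{i,n},X_k\rangle}{\sqrt n}\xrightarrow{\PP}\mathbf 1_{\{i=k\}}\frac{\E[V_iX_i(o)]}{\|V_i\|_2}.
\]
The empirical law of the pairs $(\sigma(u),\sqrt n\,v_{i,n}(u))$ converges weakly in probability to the law of $(\sigma(o),V_i/\|V_i\|_2)$.
\end{enumerate}
\end{prop}

This collects Definition 3.3 and Propositions 4.8, 4.9, 5.3, 7.2 and 7.3 of \cite{DM2}. The case $s=-1$ is treated in the proof of Theorem 2.2 there. We have rescaled $h$, $b$ and $V_i$ by a common constant.

The following variables make the recursion additive.

\begin{dfn}
Let $\alpha:=d-1+\delta$, $y:=1-t\Gamma$, $\bar y:=\E y$ and $S:=\sum_jy_j$. For $z\ge\alpha$, let
\[
\gamma(z):=\frac t{1+z},\qquad\Phi(z):=1-\frac d{1+z}\in(0,1),
\]
so that $\Gamma=\gamma(\alpha+S)$, $y=\Phi(\alpha+S)$ and $V_i=tB/(\alpha+S)$. Define the laws of $\ty$ and $y^*$ by
\[
\E\phi(\ty)=\E[h\,\phi(y)],\qquad\E\phi(y^*)=\E[y\,\phi(y)]/\bar y .
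\]
Let $\ty'$ be a copy of $\ty$ and let $S_0,S_1,\dots$ be copies of $S$. The variables $\ty,\ty',y^*,S_0,S_1,\dots$ are independent of each other and of $T$. Finally, put
\[
Z:=\alpha+S+\ty,\qquad M:=\E[1/Z].
\]
\end{dfn}

Biasing by $h$ is a version of the spine construction of \cite{LPP}. Since $K$ is Poisson, the Mecke formula \cite[Chapter 4]{LP} gives, for nonnegative $F,\phi$ and independent copies $T',T''$ of $T$,
\begin{align}
\E\Big[\phi(S)\sum_jF(T_j)\Big]&=d\,\E\big[F(T')\phi(S+y(T'))\big],\label{eq:mecke1}\\
\E\Big[\phi(S)\sum_{j\ne k}F(T_j)F(T_k)\Big]&=d^2\,\E\big[F(T')F(T'')\phi(S+y(T')+y(T''))\big].\label{eq:mecke2}
\end{align}
Taking $F=y$ in \eqref{eq:mecke1}, and then $F=h$ together with the recursion for $h$, we obtain
\begin{align}
\E[S\phi(S)]&=d\bar y\,\E\phi(S+y^*),\label{eq:size}\\
\E[\gamma(Z)\phi(\Phi(Z))]&=\mu^{-1}\E\phi(\ty).\label{eq:eigen}
\end{align}

\begin{lemma}\label{lem:means}
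We have $\E[1/(1+Z)]=1/(t\mu)$, $\bar y\le\eta$ and $\E\ty\le\eta$.
\end{lemma}

\begin{proof}
The first claim is \eqref{eq:eigen} with $\phi=1$. It gives $\E\Phi(Z)=\eta$. Since $\Phi$ is increasing, $\bar y=\E\Phi(\alpha+S)\le\eta$. As $\gamma=(1-\Phi)/t$, equation \eqref{eq:eigen} and concavity give
\[
\E\ty=\theta^{-1}\E[\Phi(Z)(1-\Phi(Z))]\le\theta^{-1}\eta(1-\eta)=\eta.\qedhere
\]
\end{proof}

\section{The transfer operator}\label{sec:transfer}

We now show that $\ty$ is larger than $y^*$ in the sense of Laplace transforms. Transforming a Green's function recursion into an integral equation with a Bessel-type kernel is an idea that goes back to \cite{AAT}. What we need from the kernel is its symmetry and its total positivity of order two, in the sense of \cite{Kar}.

For $x,u\ge0$ and bounded measurable $\phi$, define
\[
\kappa(x,u):=te^{-x-u}\sum_{k\ge0}\frac{(d\,xu)^k}{(k!)^2},\qquad
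\psi(u):=\E e^{-u(\alpha+S)},\qquad
\cK\phi(x):=\int_0^\infty\kappa(x,u)\phi(u)\psi(u)\,\mathrm du .
\]
Integrating term by term shows that
\begin{equation}\label{eq:kernel}
\int_0^\infty\kappa(x,u)e^{-uz}\,\mathrm du=\gamma(z)e^{-x\Phi(z)}.
\end{equation}
Starting from $Y_0=0$ and $W_0=1$, let
\begin{equation}\label{eq:YW}
Y_{\ell+1}:=\Phi(\alpha+S_\ell+Y_\ell),\qquad W_{\ell+1}:=W_\ell\,\gamma(\alpha+S_\ell+Y_\ell).
\end{equation}
Consider the transforms
\[
f_\ell(x):=\E[W_\ell e^{-xY_\ell}],\qquad f(x):=\E e^{-x\ty},\qquad\chi(x):=\bar y\,\E e^{-xy^*}.
\]
They satisfy
\begin{equation}\label{eq:K}
f_\ell=\cK^\ell1,\qquad\cK f=f/\mu,\qquad t\chi=\cK(\delta+d\chi).
\end{equation}
The first two identities follow from \eqref{eq:kernel} together with \eqref{eq:YW} and \eqref{eq:eigen}. For the third, write $ty=(\delta+S)\gamma(\alpha+S)$ and apply \eqref{eq:kernel} and \eqref{eq:size}.

\begin{prop}\label{prop:order}
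We have $f\le f_\ell/f_\ell(0)$ for every $\ell\ge0$, and $f\le\chi/\bar y$. Consequently,
\[
\E[W_\ell Y_\ell]\le\eta\,\E W_\ell,\qquad\E y^*\le\eta,\qquad\E(c+\ty)^{-2}\le\E(c+y^*)^{-2}\quad(c>0).
\]
\end{prop}

\begin{proof}
For $x<x'$ and $u<u'$, the determinant $\Delta:=\kappa(x,u)\kappa(x',u')-\kappa(x,u')\kappa(x',u)$ is a positive multiple of
\[
\sum_{j<k}\frac{d^{j+k}}{(j!\,k!)^2}\big(x^jx'^k-x^kx'^j\big)\big(u^ju'^k-u^ku'^j\big)\ge0.
\]
For positive bounded $\phi_1,\phi_2$, we have
\begin{multline*}
\cK\phi_1(x)\,\cK\phi_2(x')-\cK\phi_1(x')\,\cK\phi_2(x)\\
=\iint_{u<u'}\Delta\,\big[\phi_1(u)\phi_2(u')-\phi_1(u')\phi_2(u)\big]\psi(u)\psi(u')\,\mathrm du\,\mathrm du'.
\end{multline*}
Hence $\cK\phi_1/\cK\phi_2$ is nonincreasing whenever $\phi_1/\phi_2$ is. Starting from the pair $(f,1)$ and using \eqref{eq:K}, we find that $f/f_\ell$ is nonincreasing for every $\ell$. Since $f(0)=1$, this gives $f_\ell\ge f_\ell(0)f$.

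In the supremum norm, $\|t\cK\|\le t\gamma(\alpha)=d/(d+\delta)<1$. We may therefore iterate the last identity in \eqref{eq:K} to get $\chi=\delta\sum_{\ell\ge1}t^{\ell-2}f_\ell$. It follows that $\chi\ge\chi(0)f=\bar yf$.

The first two consequences follow by comparing derivatives at $0$ and using $\E\ty\le\eta$. The third follows by integrating against $xe^{-cx}\,\mathrm dx$.
\end{proof}

\section{Outlier locations}\label{sec:location}

\begin{prop}\label{prop:delta}
We have $(d-1)\eta^2/\theta\le\delta\le d\eta^2/\theta$, and
\begin{equation}\label{eq:ybar}
t\mu\,\bar y\ge\eta(t\mu-1).
\end{equation}
\end{prop}

\begin{proof}
The operator $\cK$ is symmetric with respect to $\psi(x)\,\mathrm dx$. Pairing the last identity of \eqref{eq:K} with $f$ therefore gives $t\mu\int f\chi\psi=\int f(\delta+d\chi)\psi$. Since $f(x)\psi(x)=\E e^{-xZ}$ and $t\mu-d=\eta t\mu$, this reads
\[
\delta M=\eta\,t\mu\,\bar y\ \E\frac1{Z+y^*}.
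\]
By Jensen's inequality, $\E y^*\le\eta$ and $Z\ge d-1$,
\[
M\ge\E\frac1{Z+y^*}\ge\E\frac1{Z+\eta}\ge\frac{d-1}{d-\theta}M.
\]
Thus
\begin{equation}\label{eq:sandwich}
\frac{d-1}{d-\theta}\,\eta\,t\mu\,\bar y\le\delta\le\eta\,t\mu\,\bar y .
\end{equation}
As $\bar y\le\eta$ and $t\mu=d/\theta$, the upper bound on $\delta$ follows.

Next, Lemma~\ref{lem:means} and Jensen's inequality give
\[
t\mu\le\E[1+Z]\le d+\delta+d\bar y+\eta,
\]
that is, $\delta+d\bar y\ge\eta(t\mu-1)$. The right side of \eqref{eq:sandwich} says that $\delta+d\bar y\le t\mu\bar y$, which proves \eqref{eq:ybar}. Finally, insert \eqref{eq:ybar} into the left side of \eqref{eq:sandwich} and use $t\mu-1=(d-\theta)/\theta$.
\end{proof}

\section{Vertex fields and their overlap}\label{sec:overlap}

\subsection{Paths}

Let $\mathsf P_L$ be the path on $\{0,\dots,L\}$. For a potential $w\in[0,\infty)^{L+1}$, define
\[
J(w):=H(t,\mathsf P_L)+\delta I+\operatorname{diag}(w),\qquad g_\ell(w):=J(w)^{-1}(0,\ell).
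\]
Set $z_L:=\alpha+w_L$ and $z_i:=\alpha+w_i+\Phi(z_{i+1})$ for $i<L$. Gaussian elimination starting from vertex $L$ has the positive pivots $1+z_L,\dots,1+z_1,z_0$, and it gives
\begin{equation}\label{eq:g}
g_\ell(w)=\frac1{z_0}\prod_{i=1}^\ell\gamma(z_i).
\end{equation}
Each $z_i$ is nondecreasing in every coordinate of $w$. Hence each $g_\ell$ is positive and nonincreasing.

For $x\ge0$, let $\cG_\ell(x)$ be the end-to-end entry $g_\ell(S_0,\dots,S_{\ell-1},S_\ell+x)$ on the path $\mathsf P_\ell$. Eliminating from vertex $0$ instead gives
\begin{equation}\label{eq:G}
\cG_\ell(x)=\frac{W_\ell}{\alpha+S_\ell+Y_\ell+x}.
\end{equation}

\begin{lemma}\label{lem:cut}
Take $w=(S_0,\dots,S_{L-1},S_L+\ty)$. For $0\le\ell\le L$,
\begin{gather}
\E g_L=\E\,\cG_L(\ty)=\mu^{-L}M,\label{eq:cut1}\\
\E[S_\ell\,g_\ell\,g_L]=d\bar y\,\mu^{\ell-L}\,\E[\cG_\ell(\ty+y^*)^2],\label{eq:cut2}\\
\E[S_\ell\,g_\ell]\le d\bar y\,\E\,\cG_\ell(\ty+y^*).\label{eq:cut3}
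\end{gather}
\end{lemma}

\begin{proof}
Put $\xi_L:=\ty$ and $\xi_\ell:=\Phi(z_{\ell+1})$ for $\ell<L$, and let $R_\ell:=\prod_{i=\ell+1}^L\gamma(z_i)$. By \eqref{eq:g},
\[
g_\ell=\cG_\ell(\xi_\ell),\qquad g_L=R_\ell\,\cG_\ell(\xi_\ell).
\]
The pair $(\xi_\ell,R_\ell)$ is independent of $S_0,\dots,S_\ell$. Since $z_\ell=\alpha+S_\ell+\xi_\ell$, downward induction on $\ell$ using \eqref{eq:eigen} shows that
\begin{equation}\label{eq:R}
\E[R_\ell\,\phi(\xi_\ell)]=\mu^{\ell-L}\,\E\phi(\ty).
\end{equation}
We apply this conditionally on $S_0,\dots,S_\ell$. The choice $\ell=0$, $\phi=\cG_0$ gives \eqref{eq:cut1}. The choice $\phi=\cG_\ell^2$, followed by \eqref{eq:size} in the variable $S_\ell$, gives \eqref{eq:cut2}.

The Harris inequality \cite{Har} states that two bounded, coordinatewise nondecreasing functions of independent real variables have nonnegative covariance. If $\phi$ is bounded and nonincreasing, then $R_\ell$ and $\phi(\xi_\ell)$ are both nonincreasing in $(S_{\ell+1},\dots,S_L,\ty)$. Thus $\E R_\ell\,\E\phi(\xi_\ell)\le\E[R_\ell\phi(\xi_\ell)]$, and \eqref{eq:R} yields $\E\phi(\xi_\ell)\le\E\phi(\ty)$. Taking $\phi=\cG_\ell$ conditionally as before and using \eqref{eq:size} proves \eqref{eq:cut3}.
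\end{proof}

\subsection{A formula for the overlap}

\begin{prop}\label{prop:formula}
For every $i$ with $\mu_i=s\mu$,
\[
q:=\frac{\E[V_iX_i(o)]}{\|V_i\|_2}=\frac M{\sqrt N},\qquad\text{where }N:=\sum_{\ell\ge0}d^\ell\,\E\big[\cG_\ell(\ty+\ty')^2\big].
\]
In particular, $q$ depends only on $d$ and $\mu$.
\end{prop}

\begin{proof}
Given $T$ and $\sigma(o)$, the variables $sb_j$ are independent with means $\rho h_jX_i(o)$. Since $\E[X_i(o)^2\mid T]=1$, equation \eqref{eq:mecke1} gives
\[
\E[V_iX_i(o)]=t\rho\,\E\frac{\sum_jh_j}{\alpha+S}=t\mu M .
\]
Let $F(T):=\E[b^2\mid T]=\Gamma^2\,\E[B^2\mid T]$. The label of each child has law $\pi$, so
\[
\E[B^2\mid T]=\rho^2\sum_{j\ne k}h_jh_k+\sum_jF(T_j).
\]
For bounded $\phi\ge0$ on $[\alpha,\infty)$, put
\[
\Lambda(\phi):=\E[B^2\phi(\alpha+S)],\qquad\mathcal T\phi(z):=\gamma(z)^2\,\E\phi(\alpha+S+\Phi(z)).
\]
By \eqref{eq:mecke1} and \eqref{eq:mecke2},
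\[
\Lambda(\phi)=\mu^2\,\E\phi(\alpha+S+\ty+\ty')+d\,\Lambda(\mathcal T\phi).
\]
We have $\E B^2<\infty$, and $\|d\mathcal T\|\le d^2/(d+\delta)^2<1$ in the supremum norm. Iteration therefore gives
\[
\Lambda(\phi)=\mu^2\sum_{\ell\ge0}d^\ell\,\E\big[(\mathcal T^\ell\phi)(\alpha+S+\ty+\ty')\big].
\]
For $\phi(z)=z^{-2}$, the $\ell$th expectation equals $\E[\cG_\ell(\ty+\ty')^2]$ by \eqref{eq:g}. Thus $\E V_i^2=t^2\mu^2N$.
\end{proof}

\subsection{From second moments to first moments}

\begin{prop}\label{prop:key}
We have
\[
N\le M\sum_{\ell\ge0}\rho^{-\ell}\,\E\,\cG_\ell(\ty+y^*).
\]
\end{prop}

\begin{proof}
Fix $L\ge1$. The matrix $J(w)$ maps the vector $(\rho^{-\ell})_{\ell=0}^L$ to $((c_\ell+w_\ell)\rho^{-\ell})_{\ell=0}^L$, where
\[
c_0=\delta+t(t-\rho^{-1}),\qquad c_L=\delta+t(t-\rho),\qquad c_\ell=\delta+(t-\rho)(t-\rho^{-1})\quad(0<\ell<L).
\]
The Kesten--Stigum condition says that $\rho^{-1}<t$, so every $c_\ell$ is positive. Applying $J(w)^{-1}$ and reading off coordinate $0$, we get
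\[
\Theta(w):=\sum_{\ell=0}^L\rho^{-\ell}w_\ell\,g_\ell(w)=1-\sum_{\ell=0}^L\rho^{-\ell}c_\ell\,g_\ell(w).
\]
Hence $\Theta$ takes values in $[0,1]$ and is nondecreasing in $w$, while $g_L$ is nonincreasing. Take $w=(S_0,\dots,S_{L-1},S_L+\ty)$, which has independent coordinates. The Harris inequality and \eqref{eq:cut1} give
\begin{equation}\label{eq:harris}
\mu^L\,\E[g_L\Theta]\le M\,\E\Theta .
\end{equation}

On the left, we use $w_\ell\ge S_\ell$, equation \eqref{eq:cut2} and $\mu/\rho=d$ to obtain
\[
\mu^L\,\E[g_L\Theta]\ge d\bar y\sum_{\ell=0}^Ld^\ell\,\E[\cG_\ell(\ty+y^*)^2]\ge d\bar y\sum_{\ell=0}^Ld^\ell\,\E[\cG_\ell(\ty+\ty')^2].
\]
The second inequality is the last assertion of Proposition~\ref{prop:order}, applied to \eqref{eq:G} conditionally on $S_0,\dots,S_\ell,\ty$.

On the right, $\ty\le1$, \eqref{eq:cut1} and \eqref{eq:cut3} give
\[
\E\Theta\le d\bar y\sum_{\ell=0}^L\rho^{-\ell}\,\E\,\cG_\ell(\ty+y^*)+\theta^{2L}M .
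\]
Insert both bounds into \eqref{eq:harris}, divide by $d\bar y>0$, and let $L\to\infty$.
\end{proof}

Since $\E\,\cG_\ell(\ty+y^*)<\mu^{-\ell}M$, this already proves $q^2>1-\theta^2$. To quantify the gain we keep track of $y^*$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Propositions~\ref{prop:DM} and~\ref{prop:formula}, the outliers converge to $-\delta$, and the matrix of inner products between the orthonormal families $(v_{i,n})$ and $(X_i/\sqrt n)$ converges to $qI$. This gives the uniform convergence of the projections. Proposition~\ref{prop:delta} gives \eqref{eq:main-delta}. It remains to prove \eqref{eq:main-q}.

\smallskip\noindent\textbf{Lower bound.}
Fix $\ell$, and let $\E'$ denote expectation under the density $W_\ell/\E W_\ell$. This changes neither the joint law of $(S_\ell,\ty,y^*)$ nor its independence from $Y_\ell$. Put
\[
U:=\frac1{\alpha+S_\ell+\ty+Y_\ell},\qquad u:=\E'U .
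\]
Proposition~\ref{prop:order} gives $\E'Y_\ell\le\eta$. Also, $1/(Z+\eta)$ is the convex function $x/(1-\theta x)$ of $x=1/(1+Z)$. Two applications of Jensen's inequality and Lemma~\ref{lem:means} give
\[
u\ge\E\frac1{Z+\eta}\ge\frac1{t\mu-\theta}.
\]
Using concavity, first in $U$ and then in $y$,
\[
\E'\frac U{1+y^*U}\le\E\frac u{1+y^*u}=\frac1{\bar y}\,\E\frac{yu}{1+yu}\le\frac u{1+\bar yu}.
\]
Multiply by $\E W_\ell$. By \eqref{eq:G} and \eqref{eq:cut1}, the result is
\[
\E\,\cG_\ell(\ty+y^*)\le\frac{\mu^{-\ell}M}{1+\bar yu}\le\mu^{-\ell}M\Big(1+\frac{\bar y}{t\mu-\theta}\Big)^{-1}.
\]
Proposition~\ref{prop:key} and \eqref{eq:ybar} now yield
\[
\frac{q^2}{1-\theta^2}-1\ge\frac{\bar y}{t\mu-\theta}\ge\frac\eta{t\mu}\cdot\frac{t\mu-1}{t\mu-1+\eta}\ge\frac{3\theta\eta}{4d},
\]
where the last step uses $t\mu-1\ge\theta^{-3}-1\ge3\eta$.

\smallskip\noindent\textbf{Upper bound.}
By \eqref{eq:G}, $\cG_\ell(\ty+\ty')\ge\cG_\ell(\ty)\,\alpha/(\alpha+\ty')$. Jensen's inequality and $\E\ty'\le\eta$ then give
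\[
\E[\cG_\ell(\ty+\ty')^2]\ge\mu^{-2\ell}M^2(1+\eta/\alpha)^{-2}.
\]
Summing over $\ell$, we get $q^2\le(1-\theta^2)(1+\eta/\alpha)^2$. By Proposition~\ref{prop:delta},
\[
\alpha\ge(d-1)\Big(1+\frac{\eta^2}\theta\Big)=(d-1)\frac{1-\theta\eta}\theta\ge\frac{3(d-1)}{4\theta}.
\]
Let $p:=\theta\eta/(d-1)$. Since $d\ge\theta^{-2}$, we have $p\le\theta^3/(1+\theta)\le1/2$. Therefore $(1+\eta/\alpha)^2\le(1+4p/3)^2\le1+4p$.
\end{proof}

\section{Weak recovery by signs}\label{sec:recovery}

We now work in the two-community model, where $\rho=|\lambda|<1$, and write $V$ for the field associated with $X$. Multiplying the labels at odd depths of $T$ by $s$ turns \eqref{eq:boundary} into the same sum for the model with parameter $|\lambda|$. In statements about the tree we may therefore assume $s=1$. Note that $V$, $B$ and $b$ have the same sign.

\subsection{The limiting overlap}

Weak convergence does not control the signs of entries near zero, so we first determine where $V$ vanishes.

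\begin{lemma}\label{lem:ties}
Almost surely, $V=0$ if and only if $T$ is finite.
\end{lemma}

\begin{proof}
On finite trees, $b=0$ by \eqref{eq:boundary}. For the converse we use the classical device of examining an atom of maximal mass. Let $\PP_x$ be the law of the labeled tree given that it is infinite and $X(o)=x$. Let $T_*$ be the first infinite tree among $T_1,\dots,T_K$, and write $S=S'+y_*$ and $B=B'+b_*$. Let $\cF$ record the position of $T_*$, its root label $x_*$, and all the other labeled subtrees. Then $S',B'$ are $\cF$-measurable, and $T_*$ has conditional law $\PP_{x_*}$.

The law of $y$ under $\PP_x$ does not depend on $x$, and we claim it has no atoms. Otherwise, the largest atom mass $\beta>0$ is attained on a finite set $\mathcal M$. For $c\in\mathcal M$, the event $\{y=c\}$ equals $\{y_*=c'-S'\}$ for a constant $c'$. Its probability given $\cF$ is at most $\beta$ and has mean $\beta$. Hence $c'-S'\in\mathcal M$ almost surely. This is impossible, since the root may have any number of leaf children and each adds $\Phi(\alpha)>0$ to $S'$.

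Now let $\beta$ be the supremum of $\PP_x(b=c_0+c_1y)$ over $x,c_0,c_1$, and suppose $\beta>0$. Distinct lines meet in a null set by the previous paragraph, so the supremum is attained, and by only finitely many lines. Fix a maximizer. After division by $\Gamma$, its equation takes the form $B=c_0'+c_1'S$, that is,
\[
b_*=(c_0'+c_1'S'-B')+c_1'y_* .
\]
As before, this $\cF$-measurable line must almost surely be a maximizer. Thus $c_1'S'-B'$ is bounded. Given that $T_1$ is infinite and $K=k$, this variable is a sum of $k-1$ independent, identically distributed terms $c_1'y_j-b_j$. Since $k$ is arbitrary, these terms vanish almost surely. Considering a leaf gives $c_1'=0$, and then $b_j=0$ almost surely. This contradicts $\E[b_j\mid X(o)=x]=\rho x$. Hence $\beta=0$, and in particular $\PP_x(b=0)=0$.
\end{proof}

\begin{prop}\label{prop:omega}
We have $\ov(X,\widehat X_n)\xrightarrow{\PP}\omega:=\frac12\E[X(o)\sgn V]$. Moreover, $\omega>0$ and $\omega\ge q^2-1/2$.
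\end{prop}

\begin{proof}
Generate the tree labels by letting each vertex copy its parent with probability $\rho$ and take a fresh uniform sign otherwise. Use the same randomness for both root labels, and call the resulting fields $B_+$ and $B_-$. The weights in \eqref{eq:boundary} are positive, so $B_+\ge B_-$. Given $K=k$, each of $B_\pm$ is a sum of $k$ independent, identically distributed variables of mean $\pm\rho$. By the law of large numbers, $\PP(B_+>0>B_-)>0$. Hence
\[
\omega=\tfrac14\E[\sgn B_+-\sgn B_-]>0.
\]
Cauchy--Schwarz gives $\PP(X(o)V>0)\ge q^2$, and so $\omega\ge q^2-1/2$.

For a real vector $v$ on a finite tree with root $o$ and parent map $p$,
\[
\langle v,H(\pm t)v\rangle=(d-1)v(o)^2+\sum_{u\ne o}\big(tv(u)\mp v(p(u))\big)^2\ge0.
\]
An eigenvector with a negative eigenvalue therefore vanishes on every tree component of $G_n$. Let $v$ be the multiple of $v_n$ given by Proposition~\ref{prop:DM}(3). We claim that for $x\in\{\pm1\}$ and $e\in\{-1,0,1\}$,
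\[
\frac1n\#\{u:X(u)=x,\ \sgn v(u)=e\}\ge\PP(X(o)=x,\ \sgn V=e)-o_{\PP}(1).
\]
For $e=\pm1$ this is the portmanteau theorem. For $e=0$ it follows from Lemma~\ref{lem:ties}, by counting the vertices in tree components using local convergence. Both sides sum to $1$ over the six pairs $(x,e)$, up to $o_\PP(1)$, so all six fractions converge. The vertices with $v(u)=0$ are asymptotically balanced, since $X(o)$ is independent of $T$. This gives the limit of the overlap.
\end{proof}

\subsection{The optimal overlap}

On the tree, let $m^{(L)}$ be the conditional expectation of $X(o)$ given $T$ and the labels at depths at least $L$. By the Markov property it depends only on the first $L$ generations. By reverse martingale convergence it has a limit $m$.

For independent labels, the next bound is due to Mossel, Neeman and Sly \cite{MNS15,MNS16}. We include a proof for exactly balanced communities.

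\begin{lemma}\label{lem:bayes}
We have $\omega^*\le\frac12\E|m|$.
\end{lemma}

\begin{proof}
The product of the non-edge probabilities over all pairs is the same for every balanced $X$. Hence the posterior law of $X$ is proportional, on balanced vectors, to $\prod_{uv\in E(G_n)}(1+\lambda_nX(u)X(v))$ for some $\lambda_n\to\lambda$. Let $\mathcal I$ be the set of isolated vertices. In probability, $|\mathcal I|/n\to e^{-d}$ and $n^{-1}\sum_{v\in\mathcal I}X(v)\to0$. Given $G_n$ and the other labels, the labels on $\mathcal I$ are uniformly arranged. So $n^{-1}\sum_{v\in\mathcal I}X(v)\widehat X(v)\to0$ in probability for any sequence of estimators $\widehat X$.

Fix $L\ge1$ and a uniformly random vertex $u$. Let $\mathcal B$ be the set of vertices at distance less than $L$ from $u$. Let $\cF$ be generated by $G_n$, $u$ and the labels outside $\mathcal I\cup\mathcal B$. If $u\in\mathcal I$, then $\E[X(u)\mid\cF]=o_\PP(1)$. Otherwise, the conditional law of the labels on $\mathcal B$ is proportional to the edge weights above times $\binom{|\mathcal I|}k$, where $k$ is the number of positive labels that balance requires on $\mathcal I$. Since $|\mathcal B|$ is tight and $k/|\mathcal I|\to1/2$, this binomial coefficient is constant up to a factor $1+o_\PP(1)$. By local convergence, $\E|\E[X(u)\mid\cF]|\to\E|m^{(L)}|$.

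Let $\zeta:=\langle X,\widehat X\rangle/n$, and let $\zeta'$ be the same sum with the vertices of $\mathcal I\cup\mathcal B$ omitted. Then $\zeta'$ is $\cF$-measurable and $\zeta-\zeta'=o_\PP(1)$. For any Lipschitz $\phi:\RR\to[-1,1]$,
\[
\E[\zeta\phi(\zeta)]=\E[X(u)\widehat X(u)\phi(\zeta')]+o(1)\le\E|m^{(L)}|+o(1).
\]
Functions $x\phi(x)$ of this kind approximate $|x|$ uniformly. Thus $2\omega^*\le\E|m^{(L)}|$, and we let $L\to\infty$.
\end{proof}

We next bound the moments of $m$ near the threshold. Related expansions appear in \cite{RSZ}, and bounds for regular trees in \cite{GRP}. We need the exact leading constant for the Poisson tree.

\begin{lemma}\label{lem:critical}
Fix $d>1$. As $\varepsilon\downarrow0$, we have $\E m^2\le\varepsilon+O(\varepsilon^2)$ and $\E m^4=O(\varepsilon\,\E m^2)$.
\end{lemma}

\begin{proof}
Bayes' rule gives $\artanh m=\sum_j\artanh(\rho m_j)$, a sum of bounded terms. The law $\nu$ of $m$ is symmetric. Given $X(o)=1$, the variable $m$ has law $(1+z)\,\nu(\mathrm dz)$, and the $m_j$ form a Poisson process of intensity $d(1+\rho z)\,\nu(\mathrm dz)$. Let $x_k:=\E m^{2k}$ and $a_k:=4^{-k}\binom{2k}k$. Compute the conditional means of $\artanh m$, $e^{2\artanh m}$ and $e^{-\artanh m}$ from each of these two descriptions. With all sums over $k\ge1$, this gives
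\begin{align}
\sum_k\frac{x_k}{2k-1}&=\sum_k\frac{d\rho^{2k}x_k}{2k-1},\label{eq:c1}\\
1+4\sum_kx_k&=\exp\Big(4\sum_kd\rho^{2k}x_k\Big),\label{eq:c2}\\
1-\sum_k\frac{a_kx_k}{2k-1}&=\exp\Big(-\sum_k\frac{a_kd\rho^{2k}x_k}{2k-1}\Big).\label{eq:c3}
\end{align}
The left sides are $\E[m\artanh m]$, $\E[(1+3m^2)/(1-m^2)]$ and $\E\sqrt{1-m^2}$, respectively.

Write $x:=x_1$ and $p_k:=(1-d\rho^{2k})x_k/(2k-1)$, so that $p_1=-\varepsilon x$. For small $\varepsilon$, both $\rho^2=(1+\varepsilon)/d$ and $d\rho^4=(1+\varepsilon)^2/d$ are bounded away from $1$ from below. Thus $p_k\ge0$ for $k\ge2$, and \eqref{eq:c1} says that $\sum_{k\ge2}p_k=\varepsilon x$. In particular $x_2=O(\varepsilon x)$, which is the second claim.

Let $\beta:=\sum_ka_kx_k/(2k-1)\ge x/2$. By \eqref{eq:c3},
\[
\frac{x^2}8\le-\log(1-\beta)-\beta=\frac{\varepsilon x}2-\sum_{k\ge2}a_kp_k .
\]
This first gives $x\le4\varepsilon$. Next, $a_2=3/8$ and $a_k-a_{k+1}=a_k/(2k+2)\le1/16$ for $k\ge2$, so $a_k\ge3/8-(k-2)/16$. With $\Sigma:=\sum_{k\ge2}(k-2)p_k$, which is finite by \eqref{eq:c2}, we obtain
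\begin{equation}\label{eq:c4}
x^2\le\varepsilon x+\Sigma/2 .
\end{equation}
Finally, $\tau:=\sum_kd\rho^{2k}x_k=(1+\varepsilon)x+O(x_2)=x(1+O(\varepsilon))$, and \eqref{eq:c2} gives
\[
2\varepsilon x+2\Sigma=\sum_{k\ge1}(2k-1)p_k=\frac{e^{4\tau}-1}4-\tau=2x^2(1+O(\varepsilon)).
\]
Substituting for $\Sigma$ in \eqref{eq:c4} yields $x^2\le\varepsilon x+O(\varepsilon x^2)$. Hence $x\le\varepsilon+O(\varepsilon^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
Theorem~\ref{thm:main} gives $q^2>1-1/(d\lambda^2)=\varepsilon/(1+\varepsilon)$. Together with Proposition~\ref{prop:omega}, this proves the first assertion. Clearly $\omega\le\omega^*$.

By \eqref{eq:boundary}, for every $L$ the variable $V$ is almost surely a function of $T$ and the labels at depths at least $L$. We may therefore replace $X(o)$ by $m$ when computing its correlation with a function of $V$. For $U:=qV/\|V\|_2$, this gives $\E[mU]=q^2=\E U^2$ and $2\omega=\E[m\sgn U]$. By Lemma~\ref{lem:critical},
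\begin{equation}\label{eq:close}
0\le\E(m-U)^2=\E m^2-q^2\le\varepsilon-\frac\varepsilon{1+\varepsilon}+O(\varepsilon^2)=O(\varepsilon^2).
\end{equation}
Pointwise, $|m|-m\sgn U\le2|m-U|$. Lemma~\ref{lem:bayes} therefore gives
\[
\omega^*-\omega\le\tfrac12\E|m|-\omega\le\E|m-U|=O(\varepsilon).
\]
Finally, \eqref{eq:close} shows that $\E m^2\ge\varepsilon/(1+\varepsilon)$. H\"older's inequality and Lemma~\ref{lem:critical} then give
\[
\E|m|\ge\frac{(\E m^2)^{3/2}}{(\E m^4)^{1/2}}\ge c'\sqrt\varepsilon
\]
for some $c'=c'(d)>0$. Hence $\omega\ge\frac12c'\sqrt\varepsilon-O(\varepsilon)\ge c\sqrt\varepsilon$ for small $\varepsilon$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AAT} R. Abou-Chacra, P. W. Anderson and D. J. Thouless, \emph{A selfconsistent theory of localization}, J. Phys. C 6 (1973).
\bibitem{BLM} C. Bordenave, M. Lelarge and L. Massouli\'e, \emph{Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs}, Ann. Probab. 46 (2018).
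\bibitem{DCT} L. Dall'Amico, R. Couillet and N. Tremblay, \emph{Revisiting the Bethe-Hessian: improved community detection in sparse heterogeneous graphs}, NeurIPS 2019, arXiv:1901.09715.
\bibitem{DKMZ} A. Decelle, F. Krzakala, C. Moore and L. Zdeborov\'a, \emph{Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications}, Phys. Rev. E 84 (2011).
\bibitem{DM1} D. Dong and T. McKenzie, \emph{The Bethe-Hessian down to the percolation threshold}, arXiv:2608.16672.
\bibitem{DM2} D. Dong and T. McKenzie, \emph{Bethe Hessian recovery through the Kesten--Stigum regime}, arXiv:2610.41802.
\bibitem{GRP} Y. Gu, H. Roozbehani and Y. Polyanskiy, \emph{Broadcasting on trees near criticality}, arXiv:2005.07801.
\bibitem{Har} T. E. Harris, \emph{A lower bound for the critical probability in a certain percolation process}, Proc. Cambridge Philos. Soc. 56 (1960).
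\bibitem{HLL} P. W. Holland, K. B. Laskey and S. Leinhardt, \emph{Stochastic blockmodels: first steps}, Social Networks 5 (1983).
\bibitem{HHMRS} S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman and D. Steurer, \emph{Optimal robust community detection}, arXiv:2611.25157.
\bibitem{Kar} S. Karlin, \emph{Total Positivity}, Vol.~I, Stanford University Press, 1968.
\bibitem{KMM} F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborov\'a and P. Zhang, \emph{Spectral redemption in clustering sparse networks}, Proc. Natl. Acad. Sci. USA 110 (2013).
\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge University Press, 2017.
\bibitem{LPP} R. Lyons, R. Pemantle and Y. Peres, \emph{Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes}, Ann. Probab. 23 (1995).
\bibitem{Mas} L. Massouli\'e, \emph{Community detection thresholds and the weak Ramanujan property}, STOC 2014.
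\bibitem{MRW} S. Mohanty, P. Raghavendra and D. X. Wu, \emph{Robust recovery for stochastic block models, simplified and generalized}, arXiv:2402.13921.
\bibitem{MNS15} E. Mossel, J. Neeman and A. Sly, \emph{Reconstruction and estimation in the planted partition model}, Probab. Theory Related Fields 162 (2015).
\bibitem{MNS16} E. Mossel, J. Neeman and A. Sly, \emph{Belief propagation, robust reconstruction and optimal recovery of block models}, Ann. Appl. Probab. 26 (2016).
\bibitem{MNS18} E. Mossel, J. Neeman and A. Sly, \emph{A proof of the block model threshold conjecture}, Combinatorica 38 (2018).
\bibitem{RSZ} F. Ricci-Tersenghi, G. Semerjian and L. Zdeborov\'a, \emph{Typology of phase transitions in Bayesian inference problems}, arXiv:1806.11013.
\bibitem{SKZ} A. Saade, F. Krzakala and L. Zdeborov\'a, \emph{Spectral clustering of graphs with the Bethe Hessian}, NIPS 2014, arXiv:1406.1880.
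\bibitem{SZ22} L. Stephan and Y. Zhu, \emph{Sparse random hypergraphs: non-backtracking spectra and community detection}, FOCS 2022, arXiv:2203.07346.
\bibitem{SZ25} L. Stephan and Y. Zhu, \emph{Community detection with the Bethe-Hessian}, COLT 2025, arXiv:2411.02835.
\end{thebibliography}

\end{document}
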